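\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Impulse Control with a Change Point:\\
A Short Proof of the Reduction to Full Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Abbas-Turki, Karatzas and Li
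that reduces impulse control of a diffusion with a hidden change point to a
fully observed problem. As in their work, the horizon and the number of
interventions are finite, the volatility is positive and Lipschitz, the jumps
and the drift-to-volatility ratio are bounded, and the rewards grow
polynomially, as do the first two derivatives of the terminal reward. We expand
the reward under the physical measure and only then change the measure, by
Tonelli's theorem. No estimate of a likelihood ratio and no filtering equation
is needed. The intervention reward in the arXiv statement of the theorem
contains a spurious term. We prove the theorem with that term removed, and show
by an example that the removal is necessary.
\end{abstract}

\section{Introduction}

Consider a trader who follows an asset whose trend will shift once, at a date
and to a level that are never announced. Each of her orders earns a reward and
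may move the price. Can she rank her strategies correctly while working in a
model with no trend at all, provided she weights her rewards by likelihood
ratios computed from past prices?

Theorem 3.1 of \cite{AKL} Abbas-Turki, Karatzas and Li (2014), the main theorem
of that paper, says that she can. It replaces a partially observed impulse
control problem under a physical measure $\prob$ by a fully observed one, with
running and intervention rewards only, under a reference measure $\prob^0$. The
proof there changes the measure first. The reward is thereby multiplied by a
conditional likelihood, and this product is expanded by stochastic calculus. To
discard the resulting local martingale, the authors estimate all moments of the
state, of the likelihood ratios, of their reciprocals and of certain time
integrals, and then prove uniform integrability over stopping times.

The use of a reference measure goes back to \cite{KS68} Kallianpur and Striebel
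(1968) and \cite{Zakai} Zakai (1969). See \cite{Shiryaev} Shiryaev (1978) for
change points, \cite{Bens} Bensoussan (1992) for partially observed control, and
\cite{MSSZ} Mazziotto, Stettner, Szpirglas and Zabczyk (1988) for partially
observed impulse control. Recent reductions of a similar kind appear in
\cite{EW} Ekstr\"om and Wang (2022), for stopping with a hidden two-valued
state, and in Section 3.3 of \cite{CF} Confortola and Fuhrman (2026), for a
hidden Markov chain with bounded rewards. The usual reduction, as presented in
\cite{CF}, leaves the terminal reward multiplied by the unnormalized filter.
Turning that product into running and intervention rewards is the step that
takes up most of the proof in \cite{AKL}.

We reverse the order of the two operations, so that the product never arises.
Under $\prob$, It\^o's formula for the terminal reward involves the state alone.
Once the stochastic integral has been discarded, each remaining term is earned
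at an observable time, and its positive and negative parts pass to $\prob^0$ by
Tonelli's theorem. Integrability under $\prob^0$ is then a consequence of the
identity and needs no separate proof. The only estimate left is a moment bound
for the state, which follows from the same It\^o formula applied to a logarithm.

The ingredients are classical. Lemma \ref{lem:bayes} is an instance of the
Kallianpur--Striebel formula, and the use of $\log(1+x^2)$ with an exponential
martingale in Lemma \ref{lem:moment} is a familiar device for growth estimates;
see Chapter 2 of \cite{Mao} Mao (2007). The model, the likelihood processes and
the form of the reduced problem are due to \cite{AKL}. What is offered here is
the shorter argument, together with one correction. Formula (3.22) of
\cite{AKL} has an extra term, the derivative of the terminal reward times the
jump size, and \emph{with that term the theorem is false in general}. We prove
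the corrected theorem under hypotheses implied by those of \cite{AKL}. It
coincides with the printed one whenever the extra term vanishes. All statements
about \cite{AKL} refer to its arXiv text.

Section \ref{sec:model} describes the model, and Section \ref{sec:proof} proves
the theorem. Section \ref{sec:example} determines the effect of the extra term.
Section \ref{sec:disc} treats multidimensional states and relates the proof to
posterior probabilities.

\section{Problem formulation}\label{sec:model}

We recall the dynamics of \cite{AKL} in Section \ref{sec:dyn} and the
optimization criterion in Section \ref{sec:crit}. The standard facts of
stochastic calculus used below can be found in \cite{KarShr} Karatzas and Shreve
(1991).

\subsection{The diffusion and its change point}\label{sec:dyn}

Fix $T\in(0,\infty)$, an integer $N\ge1$, a point $x_0\in\re$ and a finite set
$\Theta=\{\mu_0,\dots,\mu_m\}\subset\re$. Under $\prob^0$, let a standard
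Brownian motion $W^0$ and random variables $\rho$ and $U$ be independent, with
\[
\prob^0(\rho>t)=e^{-\lambda t}\quad(t\ge0),\qquad
\prob^0(U=\mu_j)=p_j\quad(1\le j\le m),\qquad \sum_{j=1}^m p_j=1 .
\]
The hidden parameter is $\theta(t)=\mu_0$ for $t<\rho$, and $\theta(t)=U$ for
$t\ge\rho$. Let $\F$ be the augmented filtration of $W^0$, and let $\G$ be the
augmented filtration obtained by adjoining $(\rho,U)$ at time zero.

\begin{assumption}\label{ass:dyn}
The functions $b(t,x;u)$, $\sigma(t,x)$ and $\gamma(x,z)$ are real and Borel,
$\gamma$ is bounded, and $\int_0^T\sigma^2(t,0)\,dt<\infty$. For some constant
$C$, and all $t\in[0,T]$, $x,y\in\re$ and $u\in\Theta$,
\[
\sigma(t,x)>0,\qquad |\sigma(t,x)-\sigma(t,y)|\le C|x-y|,\qquad
|b(t,x;u)|\le C\sigma(t,x).
\]
\end{assumption}

Write $\br{x}=(1+x^2)^{1/2}$ and $\kappa(t)=\sigma(t,0)+C$. Then
\begin{equation}\label{growth}
\sigma(t,x)\le\kappa(t)\br{x},\qquad |b(t,x;u)|\le C\kappa(t)\br{x},\qquad
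v:=\int_0^T\kappa^2(t)\,dt<\infty .
\end{equation}

A control $(\tau,\zeta)$ consists of $\F$-stopping times
$0<\tau_1<\dots<\tau_N\le T$ and real $\F(\tau_i-)$-measurable random variables
$\zeta_i$. Let $\I$ be the set of controls. Each control determines the state
process, the unique strong solution of the Lipschitz equation
\begin{equation}\label{sde0}
X(t)=x_0+\int_0^t\sigma(s,X(s))\,dW^0(s)
+\sum_{\tau_i\le t}\gamma(X(\tau_i-),\zeta_i).
\end{equation}
One recovers $W^0$ from $X$ by removing the jumps and integrating
$1/\sigma(s,X(s))$ against what remains. Thus $\F$ is the information obtained by
observing $X$.

Put $g(s;u)=b(s,X(s);u)/\sigma(s,X(s))$, so that $|g|\le C$, and define
\begin{align*}
L(t;u)&=\exp\Big\{\int_0^t g(s;u)\,dW^0(s)-\frac12\int_0^t g^2(s;u)\,ds\Big\},\\
R(t;u)&=\int_0^t\frac{L(s;\mu_0)}{L(s;u)}\,\lambda e^{-\lambda s}\,ds .
\end{align*}
The vectors $L(t)=(L(t;\mu_j))_{j=0}^m$ and $R(t)=(R(t;\mu_j))_{j=1}^m$ are
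continuous and $\F$-adapted. The augmented state $Y=(X,L,R)$ is therefore fully
observed.

Define $Z(t)$ by the same formula as $L(t;u)$, with $\theta(s)$ in place of $u$.
Splitting the integrals at $\rho$ gives, almost surely for all $t\le T$,
\begin{equation}\label{Z}
Z(t)=\one_{\{\rho>t\}}\,L(t;\mu_0)
+\one_{\{\rho\le t\}}\,\frac{L(\rho;\mu_0)}{L(\rho;U)}\,L(t;U).
\end{equation}
Since $g$ is bounded, the theorems of Novikov and Girsanov show that $Z$ is a
$(\prob^0,\G)$-martingale, and that $W(t)=W^0(t)-\int_0^tg(s;\theta(s))\,ds$ is a
$\G$-Brownian motion under the \emph{physical measure} $d\prob=Z(T)\,d\prob^0$.
Hence
\begin{equation}\label{sde}
X(t)=x_0+\int_0^t b(s,X(s);\theta(s))\,ds+\int_0^t\sigma(s,X(s))\,dW(s)
+\sum_{\tau_i\le t}\gamma(X(\tau_i-),\zeta_i).
\end{equation}
The measure $\prob$ depends on the control. The pair $(\rho,U)$ has the same law
under $\prob$ as under $\prob^0$, because $Z(0)=1$. We write $\E$ and $\E^0$ for
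the two expectations.

\subsection{The impulse control problem}\label{sec:crit}

The problem is to attain $V=\sup_{\I}J$, where
\begin{equation}\label{J}
J(\tau,\zeta)=\E\Big[\int_0^T h(X(t))\,dt+\xi(X(T))
+\sum_{i=1}^N c(X(\tau_i-),\zeta_i)\Big].
\end{equation}

\begin{assumption}\label{ass:rew}
The functions $h$ and $c$ are Borel, and $\xi\in C^2(\re)$. Each of $h(x)$,
$\xi(x)$, $\xi'(x)$, $\xi''(x)$ and $\sup_z|c(x,z)|$ has at most polynomial
growth in $x$.
\end{assumption}

\begin{remark}
Our assumptions hold in the setting of \cite{AKL}, which also imposes Lipschitz
or continuity conditions on $b$, $b/\sigma$, $h$, $\xi''$, $\gamma$ and $c$. The
square integrability of $\sigma(\cdot,0)$ follows from the growth bound (2.8)
used there. It is in any case needed for \eqref{sde0} to make sense, because
$\sigma(t,0)\le\sigma(t,X(t))+C|X(t)|$.
\end{remark}

\section{Reducing the impulse control problem}\label{sec:proof}

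Fix a control, and let Assumptions \ref{ass:dyn} and \ref{ass:rew} hold. Section
\ref{sec:ito} works under $\prob$, and Section \ref{sec:change} passes to
$\prob^0$.

\subsection{Expansion under the physical measure}\label{sec:ito}

For $f\in C^2(\re)$, put
\begin{align*}
\A f(t,x;u)&=b(t,x;u)f'(x)+\tfrac12\sigma^2(t,x)f''(x),\\
\D f(x,z)&=f(x+\gamma(x,z))-f(x).
\end{align*}
Apply It\^o's formula to \eqref{sde} between interventions, and add the jumps:
\begin{equation}\label{ito}
f(X(t))=f(x_0)+\int_0^t\A f(s,X(s);\theta(s))\,ds
+\sum_{\tau_i\le t}\D f(X(\tau_i-),\zeta_i)+M^f(t).
\end{equation}
Here $M^f(t)=\int_0^t f'(X(s))\sigma(s,X(s))\,dW(s)$ is a continuous local
$\prob$-martingale. We denote its quadratic variation by $[M^f]$.

\begin{lemma}\label{lem:moment}
Every moment of $K=\sup_{t\le T}\br{X(t)}$ under $\prob$ is finite, with a bound
that does not depend on the control.
\end{lemma}

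\begin{proof}
Take $f(x)=\log\br{x}$, so that $|f'(x)|\le\br{x}^{-1}\le1$ and
$|f''(x)|\le\br{x}^{-2}$. By \eqref{growth},
\begin{equation}\label{logbounds}
|\A f|\le C\kappa+\tfrac12\kappa^2,\qquad |\D f|\le\sup|\gamma|,\qquad
[M^f](T)\le v .
\end{equation}
Thus \eqref{ito} gives $\log\br{X(t)}\le B+M^f(t)$, with a constant $B$ that does
not depend on the control. For $q>0$, the process
$S=\exp\{qM^f-\frac12q^2[M^f]\}$ is a positive continuous local martingale
starting at $1$, so it satisfies the maximal inequality
$\prob(\sup_tS(t)>y)\le1/y$ for $y>0$. Since
$K^q\le e^{qB+q^2v/2}\sup_tS(t)$, we obtain
\[
\prob(K>y)\le e^{qB+q^2v/2}\,y^{-q},\qquad y>0 .
\]
As $q$ is arbitrary, this bounds every moment.
\end{proof}

\subsection{Passage to the reference measure}\label{sec:change}

For $y=(x,l_0,\dots,l_m,r_1,\dots,r_m)$, introduce the weights
\[
w_0(t,y)=e^{-\lambda t}l_0,\qquad w_j(t,y)=p_jl_jr_j\quad(1\le j\le m).
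\]

\begin{lemma}\label{lem:bayes}
Let $\eta\le T$ be an $\F$-stopping time, and let $H(u)$, $u\in\Theta$, be
nonnegative $\F(\eta)$-measurable random variables. Then, in $[0,\infty]$,
\begin{equation}\label{bayes}
\E\big[H(\theta(\eta))\big]=\E^0\Big[\sum_{j=0}^m w_j(\eta,Y(\eta))\,H(\mu_j)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The variable $H(\theta(\eta))$ is $\G(\eta)$-measurable, and
$\E^0[Z(T)\,|\,\G(\eta)]=Z(\eta)$ by optional sampling. By \eqref{Z}, the left
side of \eqref{bayes} therefore equals
\[
\E^0\Big[\one_{\{\rho>\eta\}}L(\eta;\mu_0)H(\mu_0)
+\one_{\{\rho\le\eta\}}\frac{L(\rho;\mu_0)}{L(\rho;U)}L(\eta;U)H(U)\Big].
\]
The time $\eta$, the variables $H(u)$ and the whole path of $L$ are
$\F(T)$-measurable, hence jointly independent of $(\rho,U)$ under $\prob^0$. By
Tonelli's theorem we may hold them fixed and integrate out $(\rho,U)$. The first
term becomes $e^{-\lambda\eta}L(\eta;\mu_0)H(\mu_0)$, and the second becomes
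$\sum_{j=1}^mp_jR(\eta;\mu_j)L(\eta;\mu_j)H(\mu_j)$.
\end{proof}

Now set $a=h+\A\xi$ and $k=c+\D\xi$. The rewards of the reduced problem are the
weighted sums of these two functions:
\begin{align}
\alpha(t,y)&=\sum_{j=0}^m w_j(t,y)
\Big(h(x)+b(t,x;\mu_j)\xi'(x)+\tfrac12\sigma^2(t,x)\xi''(x)\Big),\label{alpha}\\
\beta(t,y,z)&=\sum_{j=0}^m w_j(t,y)
\Big(c(x,z)+\xi(x+\gamma(x,z))-\xi(x)\Big).\label{beta}
\end{align}
Formula \eqref{alpha} is (3.21) of \cite{AKL}, and \eqref{beta} is the corrected
form of (3.22).

\begin{theorem}\label{thm}
Under Assumptions \ref{ass:dyn} and \ref{ass:rew}, the expectations \eqref{J} and
\begin{equation}\label{J0}
J^0(\tau,\zeta)=\E^0\Big[\int_0^T\alpha(t,Y(t))\,dt
+\sum_{i=1}^N\beta(\tau_i,Y(\tau_i-),\zeta_i)\Big]
\end{equation}
exist and are finite for every $(\tau,\zeta)\in\I$, and
\[
J(\tau,\zeta)=\xi(x_0)+J^0(\tau,\zeta).
\]
Consequently, the partially observed problem $V=\sup_\I J$ and the fully observed
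problem $V^0=\sup_\I J^0$ have the same optimal controls, if any. Their values
are finite and satisfy $V=\xi(x_0)+V^0$.
\end{theorem}

\begin{proof}
Write $a_t(u)=a(t,X(t);u)$ and $k_i=k(X(\tau_i-),\zeta_i)$. By \eqref{growth},
Assumption \ref{ass:rew} and the boundedness of $\gamma$, there are constants
$C_1$ and $n$, independent of the control, such that
\begin{equation}\label{dom}
|a_t(u)|+|\xi'(X(t))\sigma(t,X(t))|^2\le C_1(1+\kappa^2(t))K^n,\qquad
|k_i|\le C_1K^n .
\end{equation}
Lemma \ref{lem:moment} shows that $[M^\xi](T)$ is $\prob$-integrable, so
$M^\xi(T)$ is integrable with mean zero. Formula \eqref{ito} with $f=\xi$ now
gives
\begin{equation}\label{dynkin}
J(\tau,\zeta)=\xi(x_0)+\E\Big[\int_0^Ta_t(\theta(t))\,dt+\sum_{i=1}^Nk_i\Big].
\end{equation}
Apply Lemma \ref{lem:bayes} to positive and negative parts, first with $\eta=t$
and $H(u)=a_t^\pm(u)$, then with $\eta=\tau_i$ and $H(u)=k_i^\pm$. Integrating
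over $t$ and summing over $i$, we get
\begin{multline*}
\E\Big[\int_0^Ta_t^\pm(\theta(t))\,dt+\sum_{i=1}^Nk_i^\pm\Big]\\
=\E^0\Big[\int_0^T\sum_{j=0}^m w_j(t,Y(t))\,a_t^\pm(\mu_j)\,dt
+\sum_{i=1}^N\sum_{j=0}^m w_j(\tau_i,Y(\tau_i))\,k_i^\pm\Big].
\end{multline*}
By \eqref{dom} and Lemma \ref{lem:moment}, the left side is finite for each sign,
uniformly in the control. We may therefore subtract the two identities. The left
side becomes $J-\xi(x_0)$, by \eqref{dynkin}. The right side becomes $J^0$,
because the weights involve only the continuous components $L$ and $R$ of $Y$, so
that $w_j(\tau_i,Y(\tau_i))=w_j(\tau_i,Y(\tau_i-))$. Thus $J$ and $J^0$ are
bounded functions on $\I$ that differ by the constant $\xi(x_0)$, and the
remaining assertions follow.
\end{proof}

\section{Brownian motion with a hidden drift}\label{sec:example}

In place of \eqref{beta}, formula (3.22) of \cite{AKL} has
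\[
\beta^\dagger(t,y,z)=\beta(t,y,z)+\xi'(x)\gamma(x,z)\sum_{j=0}^m w_j(t,y).
\]
In It\^o's formula for a process with jumps, the term $\xi'(X(t-))\Delta X(t)$
occurs once in the integral against $dX$ and once, with the opposite sign, in the
sum over jumps. It therefore cancels, as in \eqref{ito}.

Let $J^\dagger$ denote \eqref{J0} with $\beta^\dagger$ in place of $\beta$. If
$\xi'\gamma\equiv0$, then $\beta^\dagger=\beta$ and Theorem \ref{thm} gives the
statement exactly as printed. In particular, the correction does not alter the
formulas of the trading example in \cite{AKL}, where $\xi=\gamma=0$. The general
situation is as follows.

\begin{proposition}
Under Assumptions \ref{ass:dyn} and \ref{ass:rew}, every control satisfies
\begin{equation}\label{defect}
\xi(x_0)+J^\dagger(\tau,\zeta)=J(\tau,\zeta)
+\E\Big[\sum_{i=1}^N\xi'(X(\tau_i-))\,\gamma(X(\tau_i-),\zeta_i)\Big].
\end{equation}
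There are data satisfying Assumptions 2.1 and 2.2 of \cite{AKL} for which
$\xi(x_0)+\sup_\I J^\dagger=V+1$, and the controls that maximize $J^\dagger$ are
exactly those that minimize $J$.
\end{proposition}

\begin{proof}
Replacing $c$ by $c+\xi'\gamma$ preserves Assumption \ref{ass:rew} and turns
$\beta$ into $\beta^\dagger$. Hence \eqref{defect} follows from Theorem
\ref{thm}. For the example, take $N=1$ and
\begin{gather*}
\sigma=1,\qquad b(t,x;u)=u,\qquad h=0,\qquad \xi(x)=x,\\
\gamma(x,z)=3\sin z,\qquad c(x,z)=-4\sin z .
\end{gather*}
The number $\bar x=x_0+\E\int_0^T\theta(t)\,dt$ does not depend on the control.
From \eqref{sde} and then \eqref{defect},
\[
J=\bar x-\E[\sin\zeta_1],\qquad \xi(x_0)+J^\dagger=\bar x+2\,\E[\sin\zeta_1].
\]
The first expression has maximum $\bar x+1$. The second has maximum $\bar x+2$,
attained precisely when $\sin\zeta_1=1$ almost surely, that is, when the first is
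smallest.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Multidimensional state processes}

The proof also covers the $d$-dimensional reduction described in Section 5.1 of
\cite{AKL}, with the same correction. Let $X$, $W^0$, $b$ and $\gamma$ take values
in $\re^d$, and let $\sigma$ be a $d\times d$ matrix with Frobenius norm
$\|\sigma\|$. In Assumption \ref{ass:dyn}, use this norm, replace positivity of
$\sigma$ by invertibility, and read the last condition as $|\sigma^{-1}b|\le C$.
In Assumption \ref{ass:rew}, replace $\xi'$ and $\xi''$ by the gradient and the
Hessian. Take
\begin{gather*}
g=\sigma^{-1}b,\qquad \kappa(t)=\|\sigma(t,0)\|+C,\qquad \br{x}=(1+|x|^2)^{1/2},\\
\A f=b\cdot\nabla f+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2f),
\qquad dM^f=(\sigma^\top\nabla f)\cdot dW,
\end{gather*}
and form $L$ and $Z$ with $g\cdot dW^0$ and $|g|^2$. Then \eqref{growth} holds
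with $\|\sigma\|$ in place of $\sigma$. For $f=\log\br{x}$ we have
\[
\nabla f=\frac{x}{\br{x}^2},\qquad
\nabla^2f=\frac1{\br{x}^2}\Big(\mathrm{Id}-\frac{2xx^\top}{\br{x}^2}\Big),
\]
and the matrix in parentheses has its eigenvalues in $[-1,1]$. Hence
\eqref{logbounds} remains true. No other step depends on the dimension, so
Theorem \ref{thm} holds with
\[
\alpha(t,y)=\sum_{j=0}^m w_j(t,y)\big(h(x)+\A\xi(t,x;\mu_j)\big)
\]
and with $\beta$ given by \eqref{beta}.

\subsection{Relation to posterior probabilities}

Fix an $\F$-stopping time $\eta\le T$, and put
$\Pi_j=w_j(\eta,Y(\eta))\big/\sum_{i=0}^m w_i(\eta,Y(\eta))$. For $A\in\F(\eta)$,
the choices $H(u)=\one_A\one_{\{u=\mu_j\}}$ and $H(u)=\one_A\Pi_j$ give the same
right side in \eqref{bayes}. Therefore
\[
\Pi_j=\prob\big(\theta(\eta)=\mu_j\,\big|\,\F(\eta)\big).
\]
The weights are thus the unnormalized posterior probabilities. Up to their common
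normalizing factor, $\alpha$ and $\beta$ are the posterior means of the rewards
$a$ and $k$ in \eqref{dynkin}. The proof uses the weights at one stopping time at
a time, which is why it needs neither their dynamics nor bounds on their paths.
The dynamics enter when one goes on to solve the reduced problem by dynamic
programming, the separate question addressed in Section 3.2 of \cite{AKL}.

\end{document}
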